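# When Is a Zero-Profit Market Maker a Money Pump?

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker that quotes Glosten–Milgrom prices breaks even against the traders in its model. Once deployed as a smart contract, it must also serve an attacker who knows nothing about the asset and simply chooses a sequence of orders. We ask how much such an attacker can earn from $T$ consecutive actions that leave it with no position. Within a block, and with the classical mix of informed and uninformed traders, the answer is zero for every prior. More strongly, no sequence of orders acquires a position more cheaply than trading directly. We then show that, under mild regularity conditions, this is the only trader model with additive valuation noise that is safe for every prior. With Gaussian or Laplace noise, every bounded nondegenerate prior can be drained of $\Theta(T)$. Finally, when the hidden price follows a random walk and idle slots count as evidence, the Bayesian algorithm of ZeroSwap can be drained of $\Theta(T^2)$, for every informed fraction and jump probability in $(0,1)$.

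## 1 Introduction

A Constant Function Market Maker (CFMM) loses money to arbitrageurs because its prices are stale. It does have one basic security property. The cost of a sequence of trades depends only on its endpoints, so nobody can extract cash by trading in a circle.

Nadkarni et al. [1] propose ZeroSwap, which replaces the static curve by quotes learned from the order flow, without a price oracle. Their benchmark algorithm maintains a Bayesian belief about the external price and sets the bid and ask by the zero-profit conditions of Glosten and Milgrom [2]. Its quotes depend on the whole sequence of past orders, so the argument that protects a CFMM no longer applies.

The zero-profit conditions do not fill this gap. They concern an average over the order sequences that the model generates, whereas an attacker picks one sequence. On a blockchain the pricing rule is public and fixed, and a sequence of orders can be submitted as one atomic bundle. This raises the question of the present paper: *can an uninformed trader make a riskless profit from a round trip against a zero-profit market maker?*

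The answer depends sharply on what the market maker believes about its traders. Our contributions are as follows.

**Safety within a block.** Suppose the market maker models each trader as either perfectly informed or purely random, and the external price as constant during the block. Then no round trip is profitable, whatever the prior. In fact, the cheapest way to buy $k$ units is to place $k$ buy orders (Section 4).

**A characterization of the safe trader models.** Suppose instead that traders are modeled as seeing the price through additive noise, as in [1, Appendix B]. We prove that the classical model is the only one that is safe for all priors. For smooth centered noise, every bounded nondegenerate prior admits round trips whose profit is linear in their length (Section 5).

**A quadratic attack on the full algorithm.** The Bayesian algorithm of [1] also updates its belief for idle slots and price jumps. An attacker who controls $T$ consecutive slots can then earn $\Theta(T^2)$, even in the classical trader model (Section 6).

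All proofs are in Appendix A. They are self-contained and use no theorem from [1].

## 2 Related work

**Bayesian market making:** The pricing rule is due to Glosten and Milgrom [2]. Das [3] turned it into an algorithm that tracks a full belief, and Kühn and Riedel [4] studied it in continuous time. Derchu [5] computes the price impact of uninformed meta-orders on a related Bayesian learner. The follow-up [6] to ZeroSwap considers adversaries who want to distort the quoted price, and proposes a robust filter against them. Our attacker instead wants the market maker's cash.

When the asset has two possible values, the classical quotes depend only on the net order flow (see, for example, [7]). That case of Theorem 1 is folklore. With three or more values the quotes are path dependent, and we know of no earlier safety result.

**Manipulation of price impact:** Jarrow [8] traced profitable manipulation to prices that depend on the history of a large trader's position. Huberman and Stanzl [9] showed that permanent, time-independent impact must be linear to exclude quasi-arbitrage. Our attacks use a principle from this literature: move the price while impact is high, and unwind while it is low. Here impact is determined by the belief, so the work lies in showing that the attacker can steer it. The property in Theorem 1 is the analogue of the absence of transaction-triggered manipulation, introduced by Alfonsi, Schied and Slynko [10].

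**Manipulation in sequential trade models:** The closest earlier result is that of Allen and Gorton [11]. They showed that an uninformed trader can profit in a Glosten–Milgrom market if buys and sells are not equally informative. Their mechanism underlies the asymmetric case of Theorem 2. Our results show that a symmetric trader population is not enough for safety, and identify exactly which populations are safe. Chakraborty and Yilmaz [12] and Takayama [13] study bluffing by an informed trader whom the market maker anticipates in equilibrium. Our market maker is committed to its rule, as a smart contract is.

**Arbitrage-free automated market makers:** Cost-function market makers exclude profitable round trips through path independence [14], with or without convexity [15]. Market makers with adaptive liquidity have been built on top of cost functions [16, 17]. The rule we study comes from inference alone and has no such structure built in.

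## 3 Price, trader and attacker model

**Trader behavior:** The external price $p_{ext}$ is hidden. The market maker assumes that each trader sees $p_{ext}+\eta$, with independent noise $\eta\in[-\infty,\infty]$. The trader buys one unit if this valuation exceeds the ask $a$, sells one unit if it is below the bid $b$, and otherwise stays idle. Put
$$G(z)=\Pr[\eta>-z],\qquad H(z)=\Pr[\eta<-z].$$
Given $p_{ext}=x$, a buy has probability $G(x-a)$ and a sell has probability $H(x-b)$.

We call $\eta$ *admissible* if:

- it has no atom in $\mathbb R\setminus\{0\}$;
- $G$ and $H$ are positive everywhere, so both orders are always possible;
- it puts positive mass on each of $[0,\infty)$ and $(-\infty,0]$, so orders carry information.

The *classical* model has $\eta=0$ with probability $\alpha\in(0,1)$, and $\eta=+\infty$ or $-\infty$ with probability $(1-\alpha)/2$ each. These are the informed and uninformed traders of [1]. For this model we write $r=(1+\alpha)/(1-\alpha)$.

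**Market maker:** With belief $\mu$, the market maker posts quotes satisfying
$$\int (x-a)\,G(x-a)\,\mu(dx)=0,\qquad \int (x-b)\,H(x-b)\,\mu(dx)=0, \tag{1}$$
and updates $\mu$ by Bayes' rule. Equivalently, *the price of each order is the mean of the belief just after that order*. The functions $zG(z)$ and $zH(z)$ are continuous, so solutions exist when $\mu$ has compact support. In the classical model they exist and are unique whenever $\mu$ has a finite mean. If there are several solutions, our results hold for every rule that selects one.

**Attacker:** The attacker chooses a sequence of consecutive actions $d_t$, where $+1$ is a buy, $-1$ is a sell and $0$ is an idle slot. The *net quantity* of the sequence is $\sum_t d_t$. Its *cost* is the sum of its buy prices minus the sum of its sell prices. A *round trip* has net quantity zero, and its *profit* is minus its cost.

**Two settings:** *Within a block*, the external price is constant and the actions are buys and sells. This is the single-jump setting of [1], and the prior is the belief with which the block opens.

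The *random-walk setting* is Algorithm 1 of [1], started from a known integer price. Traders are classical. An idle slot restricts the belief to the values between the quotes. After every slot, the belief is convolved with the law of a step $\xi$, which equals $\pm1$ with probability $\sigma/2$ each and $0$ otherwise. We allow an idle slot only when a value of positive probability lies strictly between the quotes. Our results hold whether or not the restriction keeps the endpoints.

**Objective:** We want to determine $\Pi(T)$, the largest profit of a round trip with at most $T$ actions.

## 4 Safety within a block for classical traders

### 4.1 Details and intuition

In the classical model, a buy at $a$ multiplies the weight of each value $x>a$ by $r$. Up to normalization, a sell at $b$ divides the weight of each value $x\ge b$ by $r$. For a sequence of orders, define
$$F(x)=\#\{\text{buys at prices}<x\}-\#\{\text{sells at prices}\le x\}. \tag{2}$$
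The belief after the sequence is then proportional to $r^{F(x)}\mu(dx)$.

The same function records the cash. If the net quantity is $k$ and all prices lie in $(-R,R)$, then
$$\text{cost}=kR-\int_{-R}^{R}F(x)\,dx. \tag{3}$$
Thus the profit of a round trip is the area under its log-likelihood function $F$. We control this area by bounding $F$ at every point.

### 4.2 Theoretical guarantees

**Theorem 1.** *Consider the classical model within a block, with any $\alpha\in(0,1)$ and any prior with a finite mean. A sequence of orders with net quantity $k\ge0$ costs at least as much as $k$ consecutive buys. A sequence with net quantity $-k$ costs at least as much as $k$ consecutive sells. In particular, $\Pi(T)=0$ for all $T$.*

A buy at $a$ followed by a sell at $b\le a$ removes weight from $[b,a]$ and changes nothing else. All the removed weight lies at or above the new mean $b$, so the mean cannot have risen. This reasoning extends to nested round trips. The remaining possibility is that the attacker first removes weight from high values and then buys cheaply. A level-crossing argument excludes it. The proof is in Appendix A.1.

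Let $a_1^*\le a_2^*\le\cdots$ be the prices of consecutive buys from the prior, and $b_1^*\ge b_2^*\ge\cdots$ those of consecutive sells. Optimizing over $k$ in Theorem 1 gives the following.

**Corollary 1.** *For a trader who knows that $p_{ext}=v$, the supremum of $kv-\text{cost}$ over all sequences of orders within a block, where $k$ is the net quantity, is*
$$\sum_{i\ge1}(v-a_i^*)^+ +\sum_{i\ge1}(b_i^*-v)^+ .$$

So bluffing is useless even to an informed trader. The market maker's worst-case loss in a block equals that of a static order book with these price levels.

## 5 Money pumps for noisy traders

### 5.1 Details and intuition

Take a buy and a sell at nearly the same price $p$. Together they multiply the weight of $x\neq p$ by about
$$G(x-p)\bigl(1-G(x-p)\bigr).$$
In the classical model this factor is constant. For Gaussian noise it peaks at $x=p$, so balanced trading convinces the market maker that its current price is right. An attacker can therefore deepen the market at a price of its choice by wash trading. It does so once at a low price in order to buy, and again at a high price in order to sell.

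### 5.2 Theoretical guarantees

**Theorem 2.** *Let $\eta$ be admissible. Within a block, no compactly supported prior admits a profitable round trip if and only if $\eta$ is classical. If $\eta$ is not classical, the following hold for all sufficiently large $D$.*

1. *For every $M$, some prior supported on $\{0,D\}$ admits a round trip with profit greater than $M$.*
2. *If $\eta$ is symmetric, every prior with support $\{0,D\}$ has $\Pi(T)=\Theta(T)$.*

Theorem 1 is therefore fragile. Adding any positive fraction of traders with Gaussian noise to the market maker's model destroys it. The proof is in Appendix A.2.

For smooth noise, no choice of bounded nondegenerate prior helps.

**Theorem 3.** *Suppose that $G$ is continuously differentiable, $G'>0$ and $G(0)=1/2$. Within a block, every compactly supported prior other than a point mass has $\Pi(T)=\Theta(T)$.*

This covers the Gaussian and Laplace traders of [1], with or without additional uninformed traders. The attack is a fixed list of orders, with no idle slots, so it can be sent as one bundle. The proof is in Appendix A.3.

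## 6 A money pump for the random-walk algorithm

### 6.1 Details and intuition

In the classical model, an idle slot tells the market maker that the external price lies between its quotes. This deepens the market at no cost to the attacker.

For example, take $\alpha=1/2$, no price jumps, and prior weights $(8,1,1)$ on $\{0,1,2\}$. A buy executes at $9/14$, after which the quotes are $3/10$ and $21/20$. One idle slot collapses the belief to the value $1$. Selling then yields a profit of $5/14$.

Price jumps restore the market maker's uncertainty, so such gains can be repeated and applied to a growing position.

### 6.2 Theoretical guarantees

**Theorem 4.** *In the random-walk setting, $\Pi(T)=\Theta(T^2)$ for all $\alpha,\sigma\in(0,1)$.*

The attack has three phases.

1. The attacker accumulates a position, using idle slots to keep its price impact bounded.
2. It raises the price repeatedly. Each time, it widens the belief by alternating sells and buys, places a few buys at very high impact, and narrows the belief with idle slots.
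3. It sells its position, again at bounded impact.

Both the position and the price rise are of order $T$. One cannot count on the belief returning to an earlier shape, so each estimate must hold uniformly over a class of beliefs. The proof is in Appendix A.4.

## 7 Discussion

**A design rule:** A contract can use the classical likelihood for orders and apply all other belief updates only between blocks. Theorem 1 allows any opening belief, so this excludes every profitable round trip made of consecutive orders within one block. The belief may be re-estimated between blocks by any method.

**Realism and safety:** Theorem 2 shows that a more realistic noise model is not a harmless refinement. A contract that uses one needs a separate defense. One example is the netting of orders within a block that [1] suggests against frontrunning.

**Limitations:** We assume that no other trader acts during the attack. In Theorems 1–3 this is the usual atomicity of a bundle. In Theorem 4 it requires control of consecutive slots, as a sequencer might have. We do not study sandwich attacks, inventory limits or the reinforcement learning algorithm of [1]. We also leave open whether the random-walk algorithm can be drained without idle slots.

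## A Proofs of the theoretical guarantees

By *reflection* we mean negating all prices and the noise, and exchanging buys with sells. We also use the following identity, valid for every round trip and every reference price $Q$:
$$\text{profit}=\sum_{\text{buys}}(Q-\text{price})-\sum_{\text{sells}}(Q-\text{price}). \tag{4}$$

### A.1 Proof of Theorem 1

For a belief $\nu$, not necessarily normalized, put
$$\Phi_\nu(x)=r\int(y-x)^+\,\nu(dy)-\int(x-y)^+\,\nu(dy). \tag{5}$$
This function is continuous and strictly decreasing, and by (1) its unique root is the ask. It is nonnegative at the mean of $\nu$, so a buy never lowers the mean. By reflection, a sell never raises it.

An *upward excursion* is a nonempty round trip whose nonempty proper prefixes all have positive net quantity. A *downward excursion* is the reflection of one. Every round trip is a concatenation of excursions.

**Lemma 1.** *From any belief $\nu$ with mean $m$, the function (2) of an excursion satisfies $F\le0$. The last price of an upward excursion is at most $m$, and the last price of a downward excursion is at least $m$.*

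*Proof.* We treat upward excursions by induction on their length, and prove in addition that the last price is the lowest.

An upward excursion consists of a buy at $a$, then $j\ge0$ shorter upward excursions, then a sell at $b$. Let the shorter excursions have last prices $e_1,\dots,e_j$ and functions $F_1,\dots,F_j$. Each price is the mean of the next belief, so the induction hypothesis gives
$$a\ge e_1\ge\dots\ge e_j\ge b.$$
Hence $b$ is the lowest price, and $F(x)=0$ for $x<b$. Moreover,
$$F(x)=\mathbf 1_{\{a<x\}}-\mathbf 1_{\{b\le x\}}+\sum_iF_i(x)\le0 .$$
The final belief has mean $b$. Therefore
$$0=\int(x-b)\,r^{F(x)}\,\nu(dx)\le\int(x-b)\,\nu(dx),$$
which says that $b\le m$.

For a round trip, reflection replaces $F(x)$ by $F(-x)$. This gives the downward case. ∎

Let $\mu$ be the prior, and put $J(x)=\#\{i:a_i^*<x\}$, which may be infinite. The function (2) of $k$ consecutive buys is $\min(k,J)$.

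**Lemma 2.** *Every sequence of orders from $\mu$ satisfies $F\le J$.*

*Proof.* Let $F_t$ and $m_t$ be the function (2) and the mean after $t$ orders. We use induction on the length $T$, the case $T=0$ being trivial. Fix $x$. Only a buy at a price below $x$ increases $F(x)$, so assume that order $T$ is such a buy.

*Case 1: $m_s\ge x$ for some $0\le s<T$.* Take the last such $s$. Order $s+1$ lowers the mean, so it is a sell. Orders $s+1,\dots,T$ all have prices below $x$, so they change $F(x)$ by their net quantity.

If their running total ever returned to zero, they would begin with a downward excursion. By Lemma 1 its last price would be at least $m_s\ge x$, which is impossible. Their net quantity is therefore negative, and $F_T(x)<F_s(x)\le J(x)$.

*Case 2: $m_0,\dots,m_T$ are all below $x$.* Let $j$ be the net quantity of the first $T-1$ orders. Then $F_{T-1}(y)=j$ for all $y\ge x$, and $j\le J(x)$ by induction. It suffices to exclude $j=J(x)$.

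Suppose that $j=J(x)$. Compare $\nu=r^{F_{T-1}}\mu$ with the belief $\nu^*=r^{\min(j,J)}\mu$ after $j$ consecutive buys. The two measures agree on $[x,\infty)$. For $y<x$ we have $F_{T-1}(y)\le J(y)=\min(j,J(y))$, so $\nu\le\nu^*$ there. By (5),
$$\Phi_\nu(x)\ge\Phi_{\nu^*}(x)\ge0,$$
where the second inequality holds because $a^*_{j+1}\ge x$. So the ask under $\nu$ is at least $x$, contrary to our assumption on order $T$. ∎

A sequence with net quantity $k\ge0$ can be cut into $k$ single buys and some round trips. To see this, take the order that follows the last visit of the running total to each of $0,\dots,k-1$. Since $F$ adds over the pieces, Lemma 1 gives $F\le k$. Together with Lemma 2, this gives $F\le\min(k,J)$. By (3), the sequence costs at least as much as $k$ consecutive buys. Negative net quantities follow by reflection. ∎

### A.2 Proof of Theorem 2

Theorem 1 covers classical noise, so let $\eta$ be admissible and not classical.

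For a belief on $\{0,D\}$, let $\ell$ be the log-odds of $D$. The mean is $De^\ell/(1+e^\ell)$. A buy at $p\in(0,D)$ raises $\ell$ by $u(p)$, and a sell at $p$ lowers it by $w(p)$, where
$$u(p)=\log\frac{G(D-p)}{G(-p)},\qquad w(p)=\log\frac{1-G(-p)}{1-G(D-p)} .$$
We have
$$G(D-p)-G(-p)\ge\min\bigl(\Pr[0\le\eta\le D/2],\ \Pr[-D/2<\eta\le0]\bigr),$$
which is positive for large $D$. For such $D$, both $u$ and $w$ take values in some interval $[c_1,c_2]\subset(0,\infty)$.

Define
$$\Gamma_0=G(D)+G(0-)-1,\qquad \Gamma_1=1-G(0+)-G(-D).$$
The identity $s(1-s)-t(1-t)=(t-s)(s+t-1)$ shows that
$$\Gamma_0>0\ \Longrightarrow\ u(0+)<w(0+),\qquad \Gamma_1>0\ \Longrightarrow\ w(D-)<u(D-).$$

At least one of $\Gamma_0,\Gamma_1$ is positive for large $D$. Indeed, $\Gamma_0+\Gamma_1=\Pr[0<|\eta|<D]$. If this vanishes for every $D$, then $\eta$ takes values in $\{0,\pm\infty\}$ and
$$\Gamma_0=-\Gamma_1=\Pr[\eta=+\infty]-\Pr[\eta=-\infty],$$
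which is nonzero because $\eta$ is not classical. For symmetric $\eta$ we have $\Gamma_0=\Gamma_1$, so both are positive.

**Lemma 3.** *If $\Gamma_0>0$, there are constants $\ell_0<0$ and $C$ such that, from any $\ell\le\ell_0$ and for any $n$, the attacker can acquire $n$ units with $O(n)$ orders at total cost at most $C$. If $\Gamma_1>0$, there is likewise an $\ell_1>0$ such that, from any $\ell\ge\ell_1$, it can dispose of $n$ units with $O(n)$ orders for at least $nD-C$.*

*Proof.* Choose a positive integer $j$ with $2\kappa:=jw(0+)-(j+1)u(0+)>0$. Consider $j+1$ buys followed by $j$ sells, which acquire one unit. If this pattern starts from $\ell$, its prices are at most $De^{\ell+(j+1)c_2}$. So for $\ell_0$ low enough and $\ell\le\ell_0$, it lowers $\ell$ by at least $\kappa$.

Repeat the pattern $n$ times. Sell prices are nonnegative, so the total cost is at most
$$(j+1)De^{\ell_0+(j+1)c_2}\sum_{i\ge0}e^{-\kappa i}.$$
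The second claim follows by reflection. ∎

*Part 1.* By reflection, assume $\Gamma_0>0$. Take a prior with log-odds $R>0$. Sell until $\ell\le\ell_0$, and then buy everything back using Lemma 3. The first $\lfloor R/c_2\rfloor$ sells have prices at least $D/2$. The profit is at least $\lfloor R/c_2\rfloor D/2-C$, which is unbounded in $R$.

*Part 2.* From the given prior, reach $\ell\le\ell_0$ with $O(1)$ sells. Acquire $n$ units using Lemma 3, for $n$ large. Now $|\ell|=O(n)$, so $O(n)$ further buys reach $\ell\ge\ell_1$. Dispose of the whole position using Lemma 3.

By (4) with $Q=D$, the profit is at least $nD-O(1)$, and $O(n)$ orders were used. Conversely, $\Pi(T)\le DT$ because all prices lie in $[0,D]$. ∎

### A.3 Proof of Theorem 3

Translate so that the support of the prior $\mu$ has minimum $0$ and maximum $D>0$. Again $\Pi(T)\le DT$.

Put $g=\log G$ and $h=\log(1-G)$. The belief is proportional to $e^{\ell(x)}\mu(dx)$, where $\ell$ starts at zero, a buy at $a$ adds $g(x-a)$ to it, and a sell at $b$ adds $h(x-b)$.

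**Lemma 4.** *Fix $s\ge0$ and $q>0$. If $\ell'(x)\le n(s-qx)$ on $[0,D]$, then the mean of the belief is at most $2s/q+o(1)$ as $n\to\infty$, uniformly in $\ell$. If $\ell'(x)\ge n(q(D-x)-s)$ on $[0,D]$, the mean is at least $D-2s/q-o(1)$.*

*Proof.* Fix $\epsilon>0$. For $0\le y\le\epsilon/2$ and $2s/q+\epsilon\le x\le D$,
$$\ell(x)-\ell(y)\le n(x-y)\bigl(s-q(x+y)/2\bigr)\le-nq\epsilon^2/4 .$$
So these values $x$ have total probability at most $e^{-nq\epsilon^2/4}/\mu[0,\epsilon/2]$, which tends to zero. The second claim follows by reflection. ∎

In particular, if $\ell'\le-qn$ for a fixed $q>0$, the mean tends to $0$. If $\ell'\ge qn$, it tends to $D$.

Choose $0<c\le L$ such that $g'$ and $-h'$ lie in $[c,L]$ on $[-D,D]$. Since
$$g'+h'=\frac{G'\,(1-2G)}{G(1-G)}$$
and $G(0)=1/2$, there is a $\beta>0$ with $(g'+h')(z)\le-\beta z$ on $[0,D]$ and $(g'+h')(z)\ge\beta|z|$ on $[-D,0]$.

Let $\omega(\epsilon)$ be the sum of the moduli of continuity of $g'$ and $h'$ on $[-D,D]$. Call a buy followed by a sell a *pair*. A pair changes $\ell'(x)$ by
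$$\begin{aligned}&\text{at most }-\beta x+\omega(\epsilon)&&\text{if both prices lie in }[0,\epsilon],\\ &\text{at least }\beta(D-x)-\omega(\epsilon)&&\text{if both prices lie in }[D-\epsilon,D].\end{aligned} \tag{6}$$

Fix a positive integer $\Lambda$ and numbers $\rho\in(0,1)$ and $\epsilon>0$ such that
$$\omega(\epsilon)\le c\rho/4,\qquad \Lambda\,\omega(\epsilon)\le1/4. \tag{7}$$
For large $n$, the attack has six phases.

1. *Sell $\lceil\rho n\rceil$ units.* Afterwards $\ell'\le-c\rho n$.

2. *Submit $n$ pairs.* We claim that all their prices are at most $\epsilon$. If this holds for the earlier pairs, then after either order of the current pair, (6) and (7) give
$$\ell'\le-c\rho n+n\omega(\epsilon)+L\le-c\rho n/2 .$$
Lemma 4 then proves the claim for the current pair. At the end of the phase, (6) and (7) give $\ell'(x)\le-\beta nx$.

3. *Buy $k=\lfloor\beta Dn/(8L)\rfloor$ units.* Throughout, $\ell'(x)\le\beta n(D/8-x)$. By Lemma 4, all these prices are at most $D/2$.

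4. *Buy $\lceil(2L+1)n/c\rceil$ units.* There have been at most $2n$ sells, so afterwards $\ell'\ge n$. The position $K$ now satisfies $0\le K\le Cn$, where $C=\beta D/(8L)+(2L+1)/c+1$. This constant does not depend on $\Lambda$, $\rho$ or $\epsilon$.

5. *Submit $\Lambda n$ pairs.* The induction of phase 2 now gives $\ell'\ge n-\Lambda n\omega(\epsilon)-L\ge n/2$ throughout, so all prices are at least $D-\epsilon$. Afterwards $\ell'(x)\ge\beta\Lambda n(D-x)$.

6. *Sell the $K$ units.* Throughout, $\ell'(x)\ge n\bigl(\beta\Lambda(D-x)-LC\bigr)$. By Lemma 4, all these prices are at least $D-3LC/(\beta\Lambda)$.

Apply (4) with $Q=D$. Each pair loses at most $\epsilon$, and phase 4 loses nothing. Hence
$$\frac{\text{profit}}{n}\ \ge\ \frac{\beta D^2}{16L}-\frac{3LC^2}{\beta\Lambda}-\rho D-(1+\Lambda)\epsilon-o(1).$$
Choose $\Lambda$ large, then $\rho$ small, and then $\epsilon$ small and satisfying (7). The right side is then bounded below by a positive constant. The attack uses $O(n)$ orders, which proves the theorem. ∎

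### A.4 Proof of Theorem 4

Let the initial price be $0$. All prices in the first $T$ slots lie in $[-T,T]$, so $\Pi(T)\le T^2$. We prove the lower bound. Constants may depend on $r$ and $\sigma$, and "the belief" means the belief at the start of a slot.

#### A.4.1 Basic estimates

From the second slot on, the belief is the law of $X=Z+\xi$, where $Z$ is independent of $\xi$ and its support is a finite interval of integers. Let $m$ be the mean of $X$, let $W$ be the diameter of its support, and put $\delta=E(X-m)^+=\frac12E|X-m|$. Convolution does not change the mean, so each price is still the mean of the next belief.

By (5), $a-m=(r-1)E(X-a)^+$. Also $\delta-(a-m)\le E(X-a)^+\le\delta$. These facts and their reflections give
$$(1-1/r)\,\delta\ \le\ a-m,\ m-b\ \le\ (r-1)\,\delta. \tag{8}$$
Since $0$ is a median of $\xi$, we have $2\delta\ge E|\xi|=\sigma$. So both quotes are at distance at least $c_0=(1-1/r)\sigma/2$ from $m$.

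If $\bar x$ is the top of the support, then $a-m\le(r-1)(\bar x-a)$, that is, $\bar x-a\ge(\bar x-m)/r$. Together with its reflection, this shows that both quotes lie strictly between the ends of the support, and that
$$a-b\le(1-1/r)\,W. \tag{9}$$

Finally, the Bayes update for a buy or a sell multiplies each probability by a factor in $[1/r,r]$. A buy raises the mean, so the next value of $\delta$ after a buy is at most $r\delta+1/2$.

#### A.4.2 Narrowing and widening the belief

Put $W_0=4r^2+2$ and $k_0=\lceil1/c_0\rceil$. Call a belief *narrow* if $W\le W_0$.

**Lemma 5.** *From a belief with quotes $b<a$ and diameter $W$, the attacker can reach a narrow belief using at most $W+1$ idle slots, at most $k_0$ buys, and no sells. All prices and the final mean lie in $[b-W_0,a+W_0]$. The same holds with buys and sells exchanged.*

*Proof.* Stay idle as long as the belief is not narrow and an integer lies strictly between the quotes. By (9), each such slot replaces the diameter $W'$ by at most $(1-1/r)W'+2\le W'-1$.

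The first idle slot confines the support to $[b-1,a+1]$. Later ones do not enlarge it, because they remove both ends of the support before the convolution. If we reach a narrow belief, we are done.

Otherwise the current quotes lie in $[z,z+1]$ for an integer $z$, and the current mean lies in $[b-1,a+1]$. Buy until an integer lies strictly between the quotes. Until then the quotes remain in $[z,z+1]$, and each buy raises the mean by at least $c_0$. So at most $k_0$ buys are needed, and they leave the mean in $[z,z+1]$.

Before the last buy, (8) gives $\delta\le r/(r-1)$. After it, the quotes are therefore within $r^2+(r-1)/2\le2r^2$ of the mean. One more idle slot confines the support to within $2r^2+1$ of that mean, so the belief is narrow. The bound on the final mean follows from $2r^2+3\le W_0$. ∎

From a narrow belief, a *buy step* is one buy followed by the procedure of Lemma 5. It has bounded length, buys between $1$ and $k_0+1$ units, and ends in a narrow belief. Its prices and final mean are within $C_0=2W_0+1$ of its initial mean. A *sell step* is its reflection.

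**Lemma 6.** *For every $A>0$ there is an $n(A)$ with the following property. From any belief, at most $n(A)$ repetitions of the pattern "sell, buy" reach a belief with $\delta\ge A$ whose mean is at least the initial mean.*

*Proof.* Consider one repetition, starting from $X$ with mean $m$ and bid $b$. Put $Y=X+\xi$ with a fresh step $\xi$, and let $\gamma$ equal $r$ if $X<b$ and $1$ otherwise. The price $a$ of the buy is the root of
$$\Phi(x)=E\bigl[\gamma\,\bigl(r(Y-x)^+-(x-Y)^+\bigr)\bigr].$$
This function is decreasing and $r^2$-Lipschitz. Since $E(Y-m)^+=E(m-Y)^+$,
$$\Phi(m)\ge E\bigl[(r-\gamma)(m-Y)^+\bigr]=(r-1)\,E\bigl[\mathbf 1_{\{X\ge b\}}(m-Y)^+\bigr].$$
When $X=\lceil b\rceil$ and $\xi=-1$, we have $m-Y>m-b\ge c_0$. Hence
$$a-m\ge c_1\Pr[X=\lceil b\rceil],\qquad c_1=\frac{(r-1)\sigma c_0}{2r^2}. \tag{10}$$
By reflection, a sell that directly follows a buy has a price no higher than the mean before that buy.

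Let $X_i,m_i,b_i,\delta_i$ refer to the start of repetition $i$. We have shown that $m_i$ is nondecreasing and $b_i$ is nonincreasing.

Suppose that $\delta_i<A$ for all $i\le n$. All the corresponding $m_i$ and $b_i$ lie in $[b_n,m_n]$, which has length at most $rA$ by (8). By Markov's inequality, each $X_i$ is within $4A$ of $m_i$ with probability at least $1/2$. On that event it is within $R=\lceil(r+4)A\rceil+1$ of every $\lceil b_j\rceil$ with $j\le n$.

Let $s=\min(\sigma/2,1-\sigma)>0$. In each slot, every integer passes at least a fraction $s/r$ of its probability to itself and to each neighbor. Following a path of $2R$ slots from repetition $i-R$ gives
$$\Pr[X_i=\lceil b_i\rceil]\ge\tfrac12(s/r)^{2R}\qquad(R<i\le n).$$
By (10), each of these repetitions raises the mean by at least $\frac12c_1(s/r)^{2R}$. Since $m_n-m_1\le rA$, this bounds $n$ in terms of $A$. ∎

**Lemma 7.** *For every $M>0$ there is a $T_M$ with the following property. From any narrow belief, some sequence of at most $T_M$ actions ends in a narrow belief, has net quantity $k\ge1$, and raises the mean by at least $Mk^2$.*

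*Proof.* Apply Lemma 6 with a large $A$, and then buy repeatedly. After $j$ of these buys, let $\Delta_j$ be the total increase in the mean that they have caused, and let $\delta_j$ be the value of $\delta$. Stop at the first $K\ge1$ with $(r-1)\delta_K\le\Delta_K/2$.

By (8), $\Delta_1\ge(1-1/r)A$. For $1\le j<K$,
$$\Delta_{j+1}-\Delta_j\ge(r-1)\delta_j/r>\Delta_j/(2r).$$
Therefore
$$\Delta_j\ge(1-1/r)\,A\,\Bigl(1+\frac1{2r}\Bigr)^{j-1}\qquad(1\le j\le K). \tag{11}$$
The support grows by one on each side per slot, so $\Delta_j\le W_0+4n(A)+j$. Thus $K$ is finite and bounded in terms of $A$.

When we stop, (8) shows that the bid exceeds the original mean by at least $\Delta_K/2$. Now apply Lemma 5 with buys. The whole sequence raises the mean by at least $\Delta_K/2-W_0$, and its net quantity satisfies $1\le k\le K+k_0$.

Since $\inf_{K\ge1}(1+1/(2r))^{K-1}/(K+k_0)^2>0$, inequality (11) gives $\Delta_K/2-W_0\ge Mk^2$ once $A$ is large enough in terms of $M$. The length of the sequence is bounded in terms of $A$. ∎

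We call the sequence of Lemma 7 a *lift*. Its prices are within $W_0+T_M$ of its initial mean.

#### A.4.3 The round trip

Put $C_1=C_0+W_0+k_0+1$ and $M=4C_1(k_0+3)^2$. For a large integer $N$, the attacker proceeds as follows.

1. It buys one unit at price $0$, which leaves a narrow belief with mean $0$. It then performs $N$ buy steps.
2. It performs $N$ lifts, with net quantities $k_1,\dots,k_N$.
3. It performs sell steps while it holds more than $k_0+1$ units, and then sells the remainder directly.

This is a round trip with $O(N)$ actions. Put $S=\sum_ik_i^2\ge N$, and let $Q$ be the mean after phase 2. Then $Q\ge MS-C_0N$. We evaluate (4) at this $Q$.

Phase 1 contains at least $N$ buys and no sells, and its prices are at most $C_0N$. Since $M\ge4C_0$, each buy contributes at least $MS/2$. The phase contributes at least $MNS/2$.

In phase 2, each lift starts at a mean of at most $Q$ and has positive net quantity. It therefore contributes at least $-T_M(W_0+T_M)$. The phase contributes at least $-O(N)$.

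Let $I$ be the position at the start of phase 3. Then
$$I\le1+(k_0+1)N+\sum_ik_i\le(k_0+3)\sum_ik_i,$$
so $I^2\le(k_0+3)^2NS$ by the Cauchy–Schwarz inequality. There are at most $I$ sell steps, so every price in phase 3 is at least
$$Q-C_0I-W_0-k_0-1\ge Q-C_1I.$$
The phase loses at most $C_1I^2\le MNS/4$.

Adding the three phases,
$$\text{profit}\ge\frac{MNS}{4}-O(N)\ge\frac{MN^2}{4}-O(N).$$
Taking $N$ proportional to $T$ gives $\Pi(T)=\Omega(T^2)$. ∎
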